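\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\heta}{\hat\eta}
\newcommand{\eps}{\varepsilon}
\newcommand{\PPL}{\mathrm{PPL}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Path}[1]{\mathrm{Path}(#1)}
\newcommand{\Ch}[1]{\mathrm{Ch}(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\assert}[1]{\mathbb{I}\{#1\}}

\title{On the statistical price of probabilistic label trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

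\begin{document}
\maketitle

\begin{abstract}
\noindent
Hierarchical softmax (HSM) and probabilistic label trees (PLTs) replace a flat classifier over $m$ labels by a tree of linear classifiers on a shared embedding, so that an example touches as few as $O(\log m)$ of them. Their known guarantees are relative to the errors of the node classifiers, and do not say whether any cheap tree makes these errors small. \citet{BF19} asked how the best statistical error of a tree is related to its computational cost.

We determine this relation for the logarithmic loss. Consider $m$ spherical Gaussian classes with nearly orthogonal means, on which the flat softmax has perplexity $\Theta(s)$. If the embedding has dimension at most $sm^{-\eps}$, then for every tree, embedding and choice of weights, the product of the perplexity and the training cost is at least $m/\mathrm{polylog}(m)$. A tree of logarithmic cost is then barely better than uniform guessing. The threshold is sharp: in dimension $sm^{\eps}$, every balanced binary tree attains perplexity $O(s)$. As a consequence, the worst-case Kullback--Leibler error of replacing a softmax by an HSM of cost $c$ and dimension $r$, where $rc\le m$, is $\ln\frac{m}{rc}\pm o(\ln m)$. This holds even if the softmax has dimension only $m^{\eps}$.
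\end{abstract}

\section{Introduction}

A softmax or 1-vs-All output layer evaluates one linear function per label, which is too slow when the number $m$ of labels is very large. Label trees place the labels at the leaves of a tree and factor their probabilities along paths. Class-based softmax \citep{Goodman01} and HSM \citep{MB05} do so for multi-class problems, and PLTs \citep{Jasinska16,Wydmuch18} do so for multi-label problems. The node classifiers are usually linear in an $r$-dimensional embedding of the instance. When the tree predicts worse than the flat layer, the usual remedies are to learn a better tree \citep{MH08} or a better embedding. We ask how far these remedies can go with unlimited data and unlimited time for learning. \citet{BF19}, who analyzed the training cost $C_\prob(T)$ of a tree $T$, posed its relation to the optimal statistical error as an open question.

We first describe the textbook source of softmax posteriors, a mixture of spherical Gaussians, with a parameter $s$ that sets the optimal perplexity (Section~\ref{sec:setting}). We then define a class of tree models that contains HSM and PLTs with an arbitrary embedding (Section~\ref{sec:trees}). Our main result (Section~\ref{sec:lower}) is that every such model with $r\le sm^{-\eps}$ satisfies
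\[
\text{perplexity}\times C_\prob(T)\ \ge\ m/\mathrm{polylog}(m)\,.
\]
The bound needs no complexity assumption and no bound on the weights. For example, let $s=\sqrt m$ and let the instances have dimension $m^{0.03}$. The flat softmax has perplexity $\Theta(\sqrt m)$, while every tree of logarithmic cost with $r\le m^{0.49}$ has perplexity at least $m/\mathrm{polylog}(m)$. If a vanishing fraction of the examples are outliers, a similar bound holds already for instances of polylogarithmic dimension. We next give matching constructions, which show that the best perplexity jumps at $r=sm^{\pm o(1)}$ (Section~\ref{sec:gauss}). Finally, we determine the worst-case error over all softmax models (Section~\ref{sec:worst}). Up to a factor $m^{o(1)}$, whatever factor the work $r\cdot C_\prob(T)$ saves relative to $m$ is lost in perplexity.

Earlier analyses bound the error of a tree by the errors in its nodes \citep{Beygelzimer09,Wydmuch18,JK20}. \citet{Pu26} express the bias of HSM as its divergence from the softmax. We know of no earlier lower bound on this divergence that holds for all trees and all embeddings. The softmax bottleneck \citep{Yang18} and the recent result that a flat softmax needs dimension $2k$ to represent all uniform distributions on $k$ labels \citep{Zucchet26} concern targets that a low-dimensional softmax cannot express. Our target is itself a softmax, of dimension that may be far below $r$, so its rank gives no obstruction. Dimension lower bounds of a related kind are known for sign patterns \citep{Forster02}, for the squared loss \citep{KMS20}, and for $L_p$ approximation of independent systems \citep{Malykhin24}. Our proof adapts three known tools: the reweighting of rows with large leverage scores \citep{Cohen15}, the near-orthogonality of moment-matching Gaussian densities \citep{DKS17}, and the iterative dual certificates of compressed sensing \citep{CRT06,Gross11}.

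\section{Multi-class classification}
\label{sec:setting}

Examples $(\bx,y)\in\R^d\times[m]$ are drawn from a distribution $\prob$, and $\eta_j(\bx)=\prob(y=j\,|\,\bx)$. The \emph{perplexity} of estimates $\heta_j(\bx)$ that sum to at most one is $\exp\E[-\ln\heta_y(\bx)]$. Uniform guessing has perplexity $m$. For normalized estimates, the logarithm of the ratio between the perplexities of $\heta$ and $\eta$ is the expected Kullback--Leibler divergence $\E\,\mathrm{KL}(\eta(\bx)\,\|\,\heta(\bx))$.

Throughout, $\eps\in(0,1)$ is fixed, $A=A(\eps)\ge 8$ is a constant specified in the appendix, and $m$ is sufficiently large. Asymptotic notation is uniform in everything except $\eps$. We write $\Lambda=\ln m$ and $\ln_+t=\max\{0,\ln t\}$.

\begin{definition}[Gaussian classes]
Let $w_1,\dots,w_m\in\R^d$ be unit vectors with $|\ip{w_j}{w_{j'}}|\le\mu$ for $j\ne j'$. Let $m^{\eps}\le s\le m$ and $\beta=\sqrt{2\ln(m/s)}$. The label $y$ is uniform in $[m]$. With probability $1-\nu$ we draw $\bx\sim N(\beta w_y,I)$, and with probability $\nu$ we draw an outlier $\bx\sim N(0,I)$. We consider two cases:
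\begin{itemize}
\item the \emph{clean} case, with $\mu=m^{-\eps}$ and $\nu=0$;
\item the \emph{noisy} case, with $\mu=\Lambda^{-A}$ and $\nu=1/\Lambda$.
\end{itemize}
\end{definition}

By Hoeffding's inequality, normalized random sign vectors qualify with probability at least $1-1/m$ once $d\ge6\Lambda/\mu^2$. So $d=m^{3\eps}$ suffices in the clean case, and $d=\mathrm{polylog}(m)$ in the noisy case.

Let $\prob_0$ and $\E_0$ refer to $\bx\sim N(0,I)$, and put
\[
g_j=\ip{w_j}{\bx}\,,\qquad E_j=e^{\beta g_j-\beta^2/2}\,.
\]
Given $y=j$, the density of $\bx$ with respect to $\prob_0$ is $\nu+(1-\nu)E_j$. In the clean case $\eta_j=E_j/\sum_{j'}E_{j'}$ is therefore exactly a softmax with scores $\beta\ip{w_j}{\bx}$. The next result bounds the loss of this softmax, also when it is restricted to a group of labels.

\begin{proposition}
\label{prop:flat}
For Gaussian classes, all estimates have perplexity at least $s$, and the softmax $E_j/\sum_{j'}E_{j'}$ has perplexity $O(s)$. If the labels are split into groups of size at most $k\le m$, the softmax restricted to the group of $y$ has expected logarithmic loss at most $\ln_+(ks/m)+O(\sqrt\Lambda)$.
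\end{proposition}
\begin{proof}
The law of $\bx$ given $y$ has divergence at most $\beta^2/2$ from $\prob_0$. This bounds the mutual information of $\bx$ and $y$, so the conditional entropy of $y$ is at least $\ln m-\beta^2/2=\ln s$.

Let $S$ be the sum of $E_j$ over the labels $j\ne y$ in the group of $y$. The restricted softmax has loss
\begin{equation}
\ln(1+S/E_y)\le S/k+\ln(1+k/E_y)\le S/k+\ln2+\ln_+(k/E_y)\,.
\label{eq:flat}
\end{equation}
For $j\neq y$ we have $\E[E_j\,|\,y]\le e^{\beta^2\mu}\le2$, so $\E S\le2k$. On outliers the last term of \eqref{eq:flat} has mean $O(\Lambda)$, which contributes $O(\nu\Lambda)=O(1)$. On the other examples $\ln(k/E_y)=\ln(ks/m)-\beta\zeta$ with $\zeta\sim N(0,1)$. Since $\beta\le\sqrt{2\Lambda}$, the last claim follows. For $k=m$ we have $\E(\ln s-\beta\zeta)_+=\ln s+\E(\beta\zeta-\ln s)_+=\ln s+o(1)$, because $\ln s\ge\eps\Lambda$.
\end{proof}

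\section{Probabilistic label trees with a shared embedding}
\label{sec:trees}

Let $T$ be a rooted tree with leaves $\ell_1,\dots,\ell_m$, in which every inner node has at least two children. We write $\Ch v$ for the children of $v$, $\deg_v$ for their number, and $\Path v$ for the nodes from $v$ to the root. Following \citet{BF19}, the \emph{training cost} counts the node classifiers that an example updates:
\[
c(T,j)=1+\sum_{v\in\Path{\ell_j}}\deg_v\,,\qquad C_\prob(T)=\E\,c(T,y)\,.
\]
It equals $m+1$ for the flat tree and is $O(\log m)$ for a balanced binary tree.

\begin{definition}[Tree model]
A tree model of \emph{width} $r$ consists of a tree $T$, a measurable embedding $\phi:\R^d\to\R^r$, and a continuously differentiable convex function $\lambda_u:\R^r\to\R$ for every non-root node $u$, such that
\[
\textstyle\sum_{u\in\Ch v}e^{-\lambda_u(z)}\le1\qquad\text{for all inner nodes $v$ and all $z\in\R^r$.}
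\]
Let $\loss_v$ be the sum of $\lambda_u$ over the non-root nodes $u\in\Path v$. The perplexity of the model is $\PPL=\exp\E\,\loss_{\ell_y}(\phi(\bx))$.
\end{definition}

In the two standard examples each node $u$ has an affine score $t_u(z)$. With $u'$ ranging over the siblings of $u$, they are
\[
\text{HSM:}\ \ \lambda_u=\ln\Big(1+\sum_{u'}e^{t_{u'}-t_u}\Big)\,,\qquad
\text{PLT:}\ \ \lambda_u=\ln(1+e^{-t_u})+\sum_{u'}\ln(1+e^{t_{u'}})\,.
\]
For HSM, $\PPL$ is the usual perplexity. For a PLT with logistic nodes, $e^{-\lambda_u}$ is the probability that among independent coins for $u$ and its siblings only that of $u$ shows heads. Here $\ln\PPL$ is the expected training objective without the nonnegative root term. The flat PLT is 1-vs-All. With scores $\ln(E_j/m)$, its loss is at most the middle expression of \eqref{eq:flat} for $k=m$. Thus both flat models reach perplexity $O(s)$ with width $d$.

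The lower bound uses only one property of trees. Up to the logarithm of the cost, a tree has to predict whole blocks of labels by convex functions.

\begin{lemma}
\label{lem:blocks}
For every tree model and integer $2\le b\le m$ there are $N=\lfloor m/b\rfloor$ disjoint blocks $B_1,\dots,B_N$ of $b$ labels each, and continuously differentiable convex functions $f_i:\R^r\to[0,\infty)$, such that $\sum_ie^{-f_i}\le1$ and
\[
f_i\le\loss_{\ell_j}+\ln c(T,j)+\ln\ln(2m)\qquad\text{for all }j\in B_i\,.
\]
\end{lemma}
\begin{proof}
Process the tree from the bottom. A leaf passes its label to its parent. An inner node $v$ forms as many blocks as it can from the labels it receives, and passes on the rest. Each child passes fewer than $b$ labels, so $v$ forms at most $\deg_v$ blocks. Fewer than $b$ labels remain at the root.

Let $c_v=1+\sum_{u\in\Path v}\deg_u$. Then $c_v\le c(T,j)\le2m$ for every label $j$ below $v$. If $B_i$ was formed at $v$, set $f_i=\loss_v+\ln c_v+\ln\ln(2m)$. It remains to bound $\sum_ie^{-f_i(z)}$, which also gives $f_i\ge0$.

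At each inner node, increase the numbers $e^{-\lambda_u(z)}$ to a probability distribution on the children. The resulting random walk from the root visits $v$ with probability at least $e^{-\loss_v(z)}$. Along every root-to-leaf path,
\[
\sum_v\frac{\deg_v}{c_v}\le\sum_v\ln\frac{c_v}{c_v-\deg_v}\le\ln(2m)\,,
\]
since the second sum telescopes. Averaging over the walk gives $\sum_ve^{-\loss_v(z)}\deg_v/c_v\le\ln(2m)$, as required.
\end{proof}

\section{Statistical error and training complexity}
\label{sec:lower}

We can now state the main result.

\begin{theorem}
\label{thm:main}
For Gaussian classes, every tree model of width $r\le sm^{-\eps}$ satisfies
\[
\PPL\cdot C_\prob(T)\ \ge\
\begin{cases}
m/(\ln m)^{A}&\text{in the clean case,}\\
m^{1-\eps}&\text{in the noisy case.}
\end{cases}
\]
\end{theorem}

For a given $\bx$, the posterior probability of block $B_i$ is proportional to
\[
G_i=\frac1b\sum_{j\in B_i}\big(\nu+(1-\nu)E_j\big)\,.
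\]
These weights are concentrated on roughly $s$ blocks, and the embedding is free to minimize $\sum_iG_if_i$. We show that it gains almost nothing over a single point $z^*$ chosen without seeing $\bx$. The reason is that, after a small change of the weights $G_i$, the weighted sum of the tangents of the $f_i$ at $z^*$ is \emph{exactly} their unweighted sum. Exactness is needed because $\phi(\bx)$ is unbounded. To obtain it, we first make sure that no block dominates a direction.

Call vectors $u_1,\dots,u_N$ \emph{$\alpha$-spread} if $\ip{u_i}{a}^2\le\alpha\sum_{i'}\ip{u_{i'}}{a}^2$ for all $i$ and all vectors $a$. Equivalently, their leverage scores are at most $\alpha$. \citet{Cohen15} showed that any fixed family becomes spread after scaling down a few vectors. Our vectors are gradients at a minimizer, which moves when they are scaled, so we use a fixed point.

\begin{lemma}
\label{lem:fixed}
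Let $f_1,\dots,f_N:\R^r\to\R$ be continuously differentiable, let $\mathcal B\subset\R^r$ be a closed ball, and let $\alpha>0$. There are $\pi\in[0,1]^N$ and $z^*\in\mathcal B$ such that:
\begin{enumerate}
\item[(i)] $\pi_i=1$ for all but at most $(r+1)/\alpha$ indices $i$;
\item[(ii)] $\sum_i\pi_i\ip{\nabla f_i(z^*)}{z-z^*}\ge0$ for all $z\in\mathcal B$;
\item[(iii)] the vectors $u_i=\pi_i\,(\nabla f_i(z^*),f_i(z^*))\in\R^{r+1}$ are $\alpha$-spread.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $t>0$. For $(\pi,z)\in[0,1]^N\times\mathcal B$ let $v_i=(\nabla f_i(z),f_i(z))$ and $M=tI+\sum_i\pi_i^2v_iv_i^\top$, and define
\[
\pi_i'=\max\{1,\ v_i^\top M^{-1}v_i/\alpha\}^{-1/2}\,,\qquad
z'=\mathrm{Proj}_{\mathcal B}\Big(z-\sum_i\pi_i\nabla f_i(z)\Big)\,.
\]
This map is continuous, so it has a fixed point by Brouwer's theorem. The equation $z'=z$ gives (ii). The equation $\pi'=\pi$ gives $u_i^\top M^{-1}u_i\le\alpha$, with equality whenever $\pi_i<1$. These numbers sum to at most $r+1$, which gives (i). By the Cauchy--Schwarz inequality,
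\[
\ip{u_i}{a}^2\le\alpha\,a^\top Ma=\alpha\sum_{i'}\ip{u_{i'}}{a}^2+\alpha t\|a\|^2\,.
\]
Take a convergent sequence of fixed points with $t\to0$. Conditions (i) and (ii) pass to the limit, and the last display becomes (iii).
\end{proof}

The next proposition supplies the change of weights. It is the only place where the lower bound uses the Gaussian distribution. Its proof is in Appendix~\ref{app}.

\begin{proposition}
\label{prop:balance}
Let $\alpha=sm^{-1-\eps/2}$. There is an integer $2\le b\le m^{\eps/8}$, with $b\le\Lambda^{A-2}$ in the clean case, for which the following holds. Fix any disjoint blocks $B_1,\dots,B_N$ of $b$ labels each and any $\alpha$-spread vectors $u_1,\dots,u_N$. With $\prob_0$-probability at least $1-1/\Lambda$ there are numbers $\omega_i$ such that
\[
0\le\omega_i\le(1+4/\Lambda)\,G_i\qquad\text{and}\qquad\sum_i\omega_iu_i=\sum_iu_i\,.
\]
\end{proposition}

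\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\alpha$ and $b$ from Proposition~\ref{prop:balance}, and $B_i$ and $f_i$ from Lemma~\ref{lem:blocks}. Average the inequality of that lemma over $\prob$. Its right side is nonnegative for the labels outside the blocks, and $\E\ln c(T,y)\le\ln C_\prob(T)$. Hence
\begin{equation}
\ln\PPL+\ln C_\prob(T)+\ln\ln(2m)\ \ge\ \frac bm\,\E_0\sum_iG_if_i(\phi(\bx))\,.
\label{eq:start}
\end{equation}
Choose a ball $\mathcal B$ with $\prob_0(\phi(\bx)\in\mathcal B)\ge1-1/\Lambda$, and take $\pi$, $z^*$ and $u_i$ from Lemma~\ref{lem:fixed}. None of these depends on $\bx$. The number $N'$ of indices with $\pi_i=1$ satisfies
\[
N'\ge N-(r+1)/\alpha\ge m/b-1-2m^{1-\eps/2}\ge(1-1/\Lambda)\,m/b\,.
\]
With $\prob_0$-probability at least $1-2/\Lambda$, the numbers $\omega_i$ exist and $z=\phi(\bx)$ lies in $\mathcal B$. On this event,
\begin{align*}
(1+4/\Lambda)\sum_iG_if_i(z)
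&\ge\sum_i\omega_i\pi_if_i(z)&&\text{since $f_i\ge0$}\\
&\ge\sum_i\omega_i\ip{u_i}{(z-z^*,1)}&&\text{by convexity}\\
&=\sum_i\ip{u_i}{(z-z^*,1)}&&\text{by Proposition~\ref{prop:balance}}\\
&\ge\sum_i\pi_if_i(z^*)&&\text{by Lemma~\ref{lem:fixed}(ii).}
\end{align*}
Since $\sum_ie^{-f_i(z^*)}\le1$, Jensen's inequality over the indices with $\pi_i=1$ shows that the last sum is at least $N'\ln N'$. So the right side of \eqref{eq:start} is at least $(1-O(1/\Lambda))\ln(m/b)\ge\ln(m/b)-O(1)$. This gives $\PPL\cdot C_\prob(T)=\Omega(m/(b\Lambda))$, and the bounds on $b$ finish the proof.
\end{proof}

A large logarithmic loss could in principle come from a few overconfident mistakes. The next result shows that for binary trees the $L_1$-estimation error, the measure used by \citet{BF19}, is also asymptotically as large as possible. It applies to any model that is at least as good as uniform guessing, and so to any minimizer of the loss.

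\begin{corollary}
Consider the clean case with $s\le m^{1-\eps}$ and $m$ a power of two. Every HSM on a perfect binary tree with width $r\le sm^{-\eps}$ and $\PPL\le m$ satisfies
\[
\E\sum_{j=1}^m|\eta_j(\bx)-\heta_j(\bx)|=2-o(1)\,.
\]
\end{corollary}
\begin{proof}
The loss of an example is $\sum_k\psi(t_k)$, where $\psi(t)=\ln(1+e^{-t})$ and the $t_k$ are the $\log_2m$ score differences along the path of $y$. We have
\[
\psi(t)+\psi(0)-2\psi(t/2)=\ln\big(1+\tanh^2(t/4)\big)=\Omega(\min\{t^2,1\})\,.
\]
Sum along the path and take expectations. The first two terms contribute at most $2\ln m$. By Theorem~\ref{thm:main}, the model with all scores halved has expected loss at least $\ln m-O(\ln\Lambda)$. Hence $\E\sum_k\min\{t_k^2,1\}=O(\ln\Lambda)$.

Now $\ln(m\heta_y)=\sum_k(\psi(0)-\psi(t_k))\le\sum_k\min\{|t_k|,1\}$, and the right side has mean $O(\sqrt{\Lambda\ln\Lambda})$. So $\heta_y\le m^{-1+\eps/3}$ with probability $1-o(1)$. On the other hand, with probability $1-o(1)$ we have $E_y\ge m^{3\eps/4}$ and $\sum_{j\ne y}E_j\le m\Lambda$, and then $\eta_y\ge m^{-1+2\eps/3}$. The expected $L_1$ error equals $2\,\E(1-\heta_y/\eta_y)_+$, which is $2-o(1)$.
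\end{proof}

\section{Optimizing the statistical error}

We now show that Theorem~\ref{thm:main} is tight in both the cost and the width. For a budget $c\ge10\Lambda$, let $k=\min\{m,\lfloor c/2\rfloor\}$. Split the labels into $\lceil m/k\rceil$ groups of size at most $k$, and give each group with more than one label a common parent. Join the groups by a binary tree of depth $\lceil\log_2\lceil m/k\rceil\rceil$. We call the result $T_c$. Every label has cost at most $1+2\lceil\log_2m\rceil+k\le c$ in $T_c$.

\subsection{Gaussian classes}
\label{sec:gauss}

Let $\PPL(r,c)$ be the infimum of the perplexity over all HSMs of width $r$ with $C_\prob(T)\le c$.

\begin{theorem}
\label{thm:phase}
For clean Gaussian classes and $c\ge10\Lambda$,
\[
\PPL(r,c)=
\begin{cases}
\max\{s,\ m/c\}\cdot m^{\pm o(1)}&\text{if }d\le r\le sm^{-\eps},\\
\Theta(s)&\text{if }r\ge sm^{\eps}.
\end{cases}
\]
The second bound is attained on every binary tree of depth at most $\lceil\log_2m\rceil$. Both upper bounds also hold in the noisy case.
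\end{theorem}
\begin{proof}
The lower bounds follow from Proposition~\ref{prop:flat} and Theorem~\ref{thm:main}. For the first upper bound, use $T_c$ with $\phi(\bx)=\bx$. Predict $1/2$ at the nodes above the groups, and use the restricted softmax inside each group. By Proposition~\ref{prop:flat}, the expected loss is at most $\ln(4m/k)+\ln_+(ks/m)+O(\sqrt\Lambda)$.

For the second upper bound, we build a model with few nonzero scores and then project it at random. Let $\tau=\Lambda^{1/4}$ and $J(\bx)=\{j:g_j\ge\beta-\tau\}$. Then $\prob(y\notin J)\le2/\Lambda$. Since $\assert{j\in J}\le(s/m)e^{\beta\tau}E_j$, we also have $\E|J|\le1+2se^{\beta\tau}=sm^{o(1)}$.

Give each label in $J$ half of its softmax probability, and spread the remaining mass uniformly over all $m$ labels. Every label gets at least $1/(2m)$. By Proposition~\ref{prop:flat}, this distribution has expected loss at most $\ln s+O(1)+\prob(y\notin J)\ln m=\ln s+O(1)$. Write its log-odds at an inner node $v$ as those of the uniform distribution plus $z_v(\bx)$. Then $|z_v|\le\ln(2m)$, and $z_v=0$ unless $v$ is an ancestor of a label in $J$. Hence $\E\sum_vz_v^2\le sm^{o(1)}$.

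Draw independent uniform vectors $\theta_v\in\{\pm r^{-1/2}\}^r$ and set $\phi(\bx)=\sum_vz_v(\bx)\theta_v$. At node $v$ replace $z_v$ by $\ip{\theta_v}{\phi(\bx)}$. Over the draw, the change has mean square at most $\sum_uz_u^2/r$. The logistic loss is $1$-Lipschitz, so the expected loss grows on average by at most $O(\Lambda)\sqrt{sm^{o(1)}/r}=o(1)$. Some draw does at least as well as the average.
\end{proof}

\begin{remark}
Below the threshold, an arbitrary grouping of the labels with untrained upper nodes is optimal up to a factor $m^{o(1)}$. Above it, every balanced binary tree is optimal up to a constant factor. The second statement is only about expressive power, since the embedding in its proof evaluates all $m$ scores.
\end{remark}

\subsection{Arbitrary softmax models}
\label{sec:worst}

Call $\prob$ a \emph{softmax model of dimension $d$} if $\eta_j(\bx)\propto e^{\ip{a_j}{\bx}}$ for some $a_1,\dots,a_m\in\R^d$. The distribution of $\bx$ is arbitrary. Define
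\[
\Delta(d,r,c)=\sup_{\prob}\ \inf_{\heta}\ \E\,\mathrm{KL}(\eta(\bx)\,\|\,\heta(\bx))\,,
\]
where $\prob$ ranges over these models and $\heta$ over the HSMs of width $r$ with $C_\prob(T)\le c$.

\begin{theorem}
\label{thm:worst}
For $m^{\eps}\le d\le r/2$ and $c\ge10\Lambda$,
\[
\ln_+\frac m{rc}-o(\ln m)\ \le\ \Delta(d,r,c)\ \le\ \ln_+\frac m{rc}+O(1)\,.
\]
\end{theorem}
\begin{proof}
For the upper bound use $T_c$. The first $\lfloor\log_2(r/2)\rfloor$ levels of its binary part have fewer than $r/2$ nodes. Let $\phi(\bx)$ consist of $\bx$ and the true log-odds of these nodes. These nodes and the parents of the groups can then predict exactly. The other nodes predict $1/2$. By the chain rule, each of them adds at most $\ln2$ to the divergence when it is visited. A path contains at most $\max\{0,\log_2\frac m{rc}\}+O(1)$ of them.

For the lower bound fix any $0<\delta\le\eps/3$ and put $s=rm^{\delta}$. If $s>m$, then $\ln_+\frac m{rc}\le\delta\ln m$, and we use $\Delta\ge0$. Otherwise $\R^d$ contains clean Gaussian classes with parameter $s$ and with $\delta$ in place of $\eps$. They form a softmax model. By Theorem~\ref{thm:main} and Proposition~\ref{prop:flat},
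\[
\Delta(d,r,c)\ge\ln\frac mc-\ln s-O_\delta(\ln\Lambda)=\ln\frac m{rc}-\delta\ln m-O_\delta(\ln\Lambda)\,.
\]
Since $\delta$ is arbitrary and $\Delta\ge0$, the claim follows.
\end{proof}

\section{Conclusions and future work}

We determined, up to a factor $m^{o(1)}$ in perplexity, how the best error of a label tree depends on its training cost and its width, both for Gaussian classes and in the worst case over softmax models. A flat layer can be exact with a width far below the perplexity of the task. A cheap tree may need a width close to that perplexity, however the tree and the embedding are learned.

The results are asymptotic, and we have not optimized the constant $A$. They do not give an algorithm that finds the best tree for a given data set. The lower bound relies on convex node losses and on each label having one leaf. It therefore does not cover ensembles of trees, overlapping clusters of labels, or neural networks in the nodes, and it would be interesting to know whether these avoid the trade-off. Another open question is whether the clean case of Theorem~\ref{thm:main} extends to polylogarithmic dimension.

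\appendix

\section{Proof of Proposition~\ref{prop:balance}}
\label{app}

The weights $G_i$ are far from independent, since all of them are functions of $d$ Gaussians. However, the moments of bounded order feel this dependence mainly through the low-degree Hermite components, and averaging over a block makes these components small. We remove them and then correct what remains.

\paragraph{Preparations.}
If all $u_i$ vanish, take $\omega=0$. Otherwise restrict to their span and apply an invertible linear map, so that
\[
\textstyle\sum_iu_iu_i^\top=I\qquad\text{and}\qquad\|u_i\|^2\le\alpha\,.
\]
Set $p=2\lceil12/\eps\rceil$, $q=p^2$, $A=\lceil100(2q+3)/\eps\rceil$ and $R=m^{1+\eps/4}/s$. Then $1\le R\le m$ and $\alpha R=m^{-\eps/4}$. Let
\[
K=\begin{cases}
\lceil2(2q+3)/\eps\rceil&\text{in the clean case,}\\
\lceil2(2q+3)\Lambda/(A\ln\Lambda)\rceil&\text{in the noisy case,}
\end{cases}
\qquad b=\lceil\Lambda^{6K+4}\rceil\,.
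\]
In the clean case $K$ is a constant and $b\le\Lambda^{A-2}$. In the noisy case $b=m^{12(2q+3)/A+o(1)}\le m^{\eps/8}$.

All probabilities, and all norms of random variables, now refer to $\prob_0$. We use the following standard facts on Hermite expansions and hypercontractivity \citep[Chapters 4 and 5]{Janson97}.
\begin{itemize}
\item[(G1)] A polynomial $f$ of degree at most $k$ satisfies $\|f\|_t\le(t-1)^{k/2}\|f\|_2$ for $t\ge2$.
\item[(G2)] Let $U,U'$ be subspaces with $|\ip a{a'}|\le\rho\|a\|\|a'\|$ for all $a\in U$ and $a'\in U'$, where $\rho\le 1$. Let $f$ and $f'$ depend only on the projections of $\bx$ on $U$ and $U'$, respectively. Then $\E_0|ff'|\le\|f\|_{1+\rho}\|f'\|_{1+\rho}$. If $f$ is orthogonal to all polynomials of degree at most $K$, then also $|\E_0ff'|\le\rho^K\|f\|_2\|f'\|_2$.
\end{itemize}

We truncate the likelihood ratios. Let $\tau=\Lambda^{1/4}$, let $\Phi$ be the standard normal distribution function, and put
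\[
F(g)=\frac{e^{\beta g-\beta^2/2}\,\assert{g\le\beta+\tau}}{\Phi(\tau)}\,,\qquad F_i=\frac1b\sum_{j\in B_i}F(g_j)\,.
\]
Then $\E_0F(g_j)=1$ and $0\le F\le R_0$, where $R_0=2e^{\beta\tau}m/s=m^{1+o(1)}/s\le m$. Moreover $\Phi(\tau)\ge1-1/\Lambda$, and
\begin{equation}
G_i\ge\nu+(1-\nu)\Phi(\tau)F_i\,.
\label{eq:dominate}
\end{equation}

Let $H_k$ be the orthonormal Hermite polynomials. The identity $H_k(\beta+g)=\sum_l\binom kl\beta^{k-l}\sqrt{l!/k!}\,H_l(g)$ gives $\|H_k(\beta+g)\|_2\le(1+\beta)^k$ for $g\sim N(0,1)$. The $k$th Hermite coefficient of $F$ is $\E[H_k(\beta+g)\assert{g\le\tau}]/\Phi(\tau)$. For $k\ge1$ it is therefore at most $2(1+\beta)^k\le\Lambda^k$ in absolute value. Since $\E_0H_k(g_j)H_k(g_{j'})=\ip{w_j}{w_{j'}}^k$, the degree-$k$ component of $F_i$ satisfies
\begin{equation}
\|F_i^{(k)}\|_2\le\Lambda^k\big(b^{-1/2}+\mu^{k/2}\big)\,.
\label{eq:low}
\end{equation}

\paragraph{A moment bound.}
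Call random variables $X_1,\dots,X_n$, where $n\le m$, \emph{admissible} if:
\begin{itemize}
\item[(a)] each $X_i$ is a function of $(g_j)_{j\in S_i}$, where the sets $S_i$ are disjoint and $\rho=q\mu\max_i|S_i|$ satisfies $\rho\le1/\Lambda$ and $\rho^K\le m^{-2q-3}$;
\item[(b)] each $X_i$ is orthogonal to all polynomials of degree at most $K$;
\item[(c)] $\E_0|X_i|^k\le R^{k-1}$ for all real $k\in[2,2q]$.
\end{itemize}

\begin{lemma}
\label{lem:moments}
Let $X_1,\dots,X_n$ be admissible. Let $\Gamma$ be a fixed $n\times n$ matrix with $|\Gamma_{ii'}|\le\gamma$ and $\sum_{i'}\Gamma_{ii'}^2\le\gamma$, where $\gamma=4p^2\alpha$. Fix $i_0\in[n]$ and disjoint sets $I_1,\dots,I_t\subseteq[n]$, with $1\le t\le p$. For a path $\sigma=(i_1,\dots,i_t)\in I_1\times\dots\times I_t$ let $W_\sigma=\prod_{l=1}^t\Gamma_{i_{l-1}i_l}X_{i_l}$. Then for $2\le h\le p$,
\[
\sum_{\sigma_1,\dots,\sigma_h}\big|\E_0\,W_{\sigma_1}\cdots W_{\sigma_h}\big|\le O\big(m^{-\eps ht/8}\big)+m^{-3}\,.
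\]
In particular, $|\sum_\sigma W_\sigma|\le\Lambda^{-2}$ with probability at least $1-m^{-2}$.
\end{lemma}
\begin{proof}
Each term involves at most $q$ of the variables $X_i$. The Gram matrix of the corresponding vectors $w_j$ has smallest eigenvalue at least $1-\rho\ge1/2$. Its submatrix between two disjoint sets of these vectors has norm at most $\rho/2$. So (G2) applies with this $\rho$ to one of the variables and any function of the others.

Suppose that some $X_i$ occurs exactly once in a term. By (c), all factors have $\|X_{i'}\|_{2q}\le m$. By (b), (G2) and H\"older's inequality, the term is at most $\rho^Km^q$. There are at most $m^q$ terms, so those of this kind contribute at most $m^{-3}$.

Now let the distinct variables in a term occur with multiplicities $k_i\ge2$. Put $\theta=(1+\rho)^q=1+O(1/\Lambda)$. Repeated use of (G2), followed by (c) and $R\le m$, gives
\[
\E_0\prod_i|X_i|^{k_i}\le\prod_i\big\||X_i|^{k_i}\big\|_\theta\le\prod_iR^{k_i-1/\theta}=O\Big(\prod_iR^{k_i-1}\Big)\,.
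\]
For each layer $l$, partition the $h$ paths into classes according to their index in $I_l$. There are $O(1)$ such patterns. Since the layers are disjoint, all classes have size at least two. Fix a pattern and sum over the indices, from layer $t$ back to layer $1$. A class of size $k$, whose paths come from indices $j_1,\dots,j_k$ in the previous layer, contributes at most
\[
R^{k-1}\sum_i|\Gamma_{j_1i}\cdots\Gamma_{j_ki}|\le(\gamma R)^{k-1}\le(\gamma R)^{k/2}\,,
\]
by the Cauchy--Schwarz inequality and $\gamma R=O(m^{-\eps/4})$. The class sizes add up to $ht$, which proves the first claim. For $h=p$ the bound is $O(m^{-3})$, and Markov's inequality gives the second.
\end{proof}

\paragraph{The noisy case.}
Here every $G_i$ is at least $\nu$, which leaves room for an additive correction. Let $X_j$ be $F(g_j)$ minus its Hermite components of degree at most $K$. We check that $X_1,\dots,X_m$ are admissible. Condition (a) holds because $\rho=q\mu\le\Lambda^{-A/2}$, and (b) holds by definition. By (G1), the removed part has $L_{2q}$ norm at most $\sum_{k\le K}\Lambda^{2k}\le\sqrt b$. So $\E_0|X_j|^k=O(R_0^{k-1}+b^{k/2})\le R^{k-1}$ for $k\in[2,2q]$, which is (c).

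Write $F_i=1+L_i+\bar X_i$, where $L_i=\sum_{k=1}^KF_i^{(k)}$ and $\bar X_i=\frac1b\sum_{j\in B_i}X_j$. By (G1) and \eqref{eq:low},
\[
\|L_i\|_{\Lambda^2}\le\sum_{k=1}^K\Lambda^{2k}\big(b^{-1/2}+\mu^{k/2}\big)=O(\Lambda^{-2})\,.
\]
By Markov's inequality, $|L_i|\le\nu/4$ with probability at least $1-m^{-2}$.

Let $\Pi$ be the projection matrix with entries $\Pi_{ii'}=\ip{u_i}{u_{i'}}$. Then $(\Pi\bar X)_i=\sum_j\Gamma_{ij}X_j$, where $\Gamma_{ij}=\Pi_{ii'}/b$ for $j\in B_{i'}$ and all other entries of $\Gamma$ are zero. We have $|\Gamma_{ij}|\le\alpha$ and $\sum_j\Gamma_{ij}^2=\Pi_{ii}/b\le\alpha$. Lemma~\ref{lem:moments} with $t=1$ gives $|(\Pi\bar X)_i|\le\nu/4$ with probability at least $1-m^{-2}$.

With probability at least $1-2/m$ both bounds hold for all $i$. Let $\kappa=(1-\nu)\Phi(\tau)\in[1-2/\Lambda,1]$ and
\[
\omega_i=\frac{\nu/2+\kappa\,\big(F_i-L_i-(\Pi\bar X)_i\big)}{\nu/2+\kappa}
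=1+\frac{\kappa}{\nu/2+\kappa}\,\big((I-\Pi)\bar X\big)_i\,.
\]
By \eqref{eq:dominate}, the numerator of the first expression lies in $[0,G_i]$. So $0\le\omega_i\le(1+4/\Lambda)G_i$. The second expression gives $\sum_i\omega_iu_i=\sum_iu_i$, because $\sum_iu_i\Pi_{ii'}=u_{i'}$.

\paragraph{The clean case.}
Now most $G_i$ may be almost zero, so both corrections have to be multiplicative.

We first remove the low-degree components. Let $\mathcal P_i$ be the space of polynomials of degree at most $K$ in $(g_j)_{j\in B_i}$. By \eqref{eq:low}, the components of $F_i-1$ of degree at most $2K$ have total norm $O(\Lambda^{-K-2})$. For $f,f'\in\mathcal P_i$, (G1) gives $\|ff'\|_2\le3^K\|f\|_2\|f'\|_2$, and hence
\[
\big|\E_0F_iff'-\E_0ff'\big|=O(\Lambda^{-K-2})\,\|f\|_2\|f'\|_2\,.
\]
Thus multiplication by $F_i$, followed by projection on $\mathcal P_i$, is an operator within $O(\Lambda^{-K-2})$ of the identity. Let $Q_i\in\mathcal P_i$ be the preimage of the constant $1$. Then
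\[
\E_0F_iQ_if=\E_0f\quad\text{for all }f\in\mathcal P_i\,,\qquad\|Q_i-1\|_2=O(\Lambda^{-K-2})\,.
\]
By (G1), $\|Q_i-1\|_{\Lambda^2}=O(\Lambda^{-2})$. So $|Q_i-1|\le1/\Lambda$ for all $i$ with probability at least $1-1/m$.

The variables $X_i=F_iQ_i-1$ are admissible. Condition (a) holds because $\rho=qb\mu\le m^{-\eps/2}$. For (b), note that the conditional expectation of a polynomial of degree at most $K$ given $(g_j)_{j\in B_i}$ lies in $\mathcal P_i$. For (c), H\"older's inequality gives, for $k\in[2,2q]$,
\[
\E_0|F_iQ_i|^k\le R_0^{k-1}\,\|F_i\|_{1+1/\Lambda}\,\|Q_i\|_{k(\Lambda+1)}^k\le R_0^{k-1}\cdot e\cdot2^k\,.
\]
Here we used $\E_0F_i=1$, $F_i\le m$ and $k(\Lambda+1)\le\Lambda^2$. Hence $\E_0|X_i|^k=O(R_0^{k-1})\le R^{k-1}$.

It remains to cancel the error $\sum_iX_iu_i$. In the spirit of the golfing scheme of \citet{Gross11}, we split the blocks into groups and let each group absorb the error of another. Assign each $i\in[N]$ independently and uniformly to one of $I_1,\dots,I_p$, and let $\Sigma_l=\sum_{i\in I_l}u_iu_i^\top$. This is a sum of independent positive semidefinite matrices of order at most $m$ and norm at most $\alpha$, and its mean is $I/p$. By the matrix Chernoff bound \citep[Theorem~1.1]{Tropp12}, $\Sigma_l\succeq I/(2p)$ except with probability $me^{-1/(8p\alpha)}=o(1)$. Fix a partition for which this holds for every $l$.

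With group indices taken modulo $p$, define
\[
\Gamma_{ii'}=\begin{cases}
\ip{\Sigma_l^{-1}u_i}{u_{i'}}&\text{if }i\in I_l\text{ and }i'\in I_{l+1}\text{ for some }l,\\
0&\text{otherwise.}
\end{cases}
\]
Then $|\Gamma_{ii'}|\le2p\alpha$ and $\sum_{i'}\Gamma_{ii'}^2\le\|\Sigma_l^{-1}u_i\|^2\le4p^2\alpha$. Moreover,
\begin{equation}
\textstyle\sum_iu_i\Gamma_{ii'}=u_{i'}\qquad\text{for every }i'\,.
\label{eq:reproduce}
\end{equation}

Let $M=\Gamma\,\mathrm{diag}(X_1,\dots,X_N)$. For $i\in I_l$ and $t\le p$, row $i$ of $M^t$ is a sum over paths through the disjoint groups $I_{l+1},\dots,I_{l+t}$. So Lemma~\ref{lem:moments} applies. With probability at least $1-p/m$,
\[
\|M^t\one\|_\infty\le\Lambda^{-2}\qquad\text{for }t=1,\dots,p\,.
\]
The same lemma with $h=2$ and $t=p$, restricted to pairs of paths with a common endpoint, gives $\E_0\sum_{i'}(M^p)_{ii'}^2=O(m^{-3})$. Therefore $\E_0\sum_i(\sum_{i'}|(M^p)_{ii'}|)^2=O(1/m)$. So with probability $1-O(1/m)$, the matrix $M^p$ has operator norm at most $1/2$ on $\ell_\infty$.

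On these events the series $\xi=\sum_{t\ge0}(-M)^t\one$ converges, and $\|\xi-\one\|_\infty\le2p\Lambda^{-2}\le1/\Lambda$. It satisfies $\xi+M\xi=\one$. Multiply the $i$th coordinate of this equation by $u_i$, sum over $i$, and use \eqref{eq:reproduce} to get
\[
\sum_i(1+X_i)\,\xi_i\,u_i=\sum_iu_i\,.
\]
Set $\omega_i=(1+X_i)\xi_i=F_iQ_i\xi_i$. By \eqref{eq:dominate},
\[
0\le\omega_i\le(1+1/\Lambda)^2\,G_i/\Phi(\tau)\le(1+4/\Lambda)\,G_i\,.
\]
The total failure probability is $O(1/m)\le1/\Lambda$. \qed

\end{document}
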